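\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{mainproblem}{Main Problem}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vet}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vth}{\boldsymbol{\vartheta}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{An Exact Sampling Criterion for the Stability of Parameterized Rational Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameterized reduced model has to be stable on a continuum of parameter values. Carlucci recently characterized this property by a robust matrix inequality, which is made finite by a Bernstein relaxation whose degree is not known in advance. This paper gives a necessary and sufficient criterion that involves only uncoupled, non-parametric conditions at the nodes of an explicit Chebyshev grid. Let the denominator, after clearing fractions, have degree at most $\delta$ in each of $k$ parameters, and let its modulus at one reference point of the right half-plane vary over the grid by a factor of at most $\kappa$. We prove that a pole margin $\zeta\in(0,1]$ at the nodes, measured after a Cayley transform, implies stability on the whole parameter box when the grid has $O(k\kappa\delta\log(2\delta)/\zeta)$ points per parameter. The implied constant is absolute, so the bound does not involve the model order. For fixed $k$ and $\kappa$, order at least two and $\delta\geq3$, the number of points per parameter is optimal up to the logarithm among tests based on sampled margins. We also exhibit, for each $m\geq3$, one-parameter models of order $2m$ that need $O(1/\zeta)$ nodes, whereas Carlucci's relaxation in the monomial realization needs degree $\Omega(\zeta^{-m})$.
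\end{abstract}

\section{Introduction}
Data-driven model reduction replaces the transfer function of a large linear system by a rational function of low order fitted to samples. When the system depends on design parameters $\vth=(\vartheta_1,\dots,\vartheta_k)\in[0,1]^k$, a common choice of approximant is the barycentric form
\begin{equation}\label{eq:bary}
H(s,\vth)=\frac{\alpha(s,\vth)}{\beta(s,\vth)},\qquad
\beta(s,\vth)=\beta_0(\vth)+\sum_{n=1}^{\nu}\frac{\beta_n(\vth)}{s-\sigma_n},
\end{equation}
where $\alpha$ has the same structure as $\beta$. The order is $\nu\geq1$, and the basis poles $\sigma_n$ are distinct and have negative real parts. Such a model can be used in simulations only if it is stable for every $\vth$, and an unconstrained fit does not ensure this.

The methods of \cite{zanco,bradde} obtain stability from a positive-real denominator, which is a conservative requirement. Carlucci \cite{carlucci} removed the conservatism with an exact criterion based on the full-block S-procedure. It asks for one multiplier that satisfies a matrix inequality at every $\vth\in[0,1]^k$. This semi-infinite condition is replaced by conditions on Bernstein coefficients, all coupled through the multiplier. Some Bernstein degree suffices for each stable model, but the bound obtained in the proof depends on the unknown multiplier.

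It would be simpler to freeze the parameters at finitely many values and inspect the poles there. The difficulty is that poles are not Lipschitz functions of the parameters. Near a cluster of $m$ poles, the denominator can be as small as the $m$-th power of the distance from the cluster to the imaginary axis. A grid justified by perturbation bounds may therefore have a size that is exponential in the order.

We show that a much coarser grid is enough. If the poles keep a margin at \emph{all} nodes of a Chebyshev grid, and the denominator is controlled at one value of $s$, then no pole can become unstable between the nodes. The required number of nodes per parameter is linear in the inverse margin and is bounded independently of $\nu$. This gives an exact stability criterion with no robust inequality and no common multiplier.

\subsection{Notation and Definitions}
We write $\jj$ for the imaginary unit, $\D$ for the open unit disc and $\bar\C_+$ for the closed right half-plane. A star denotes the conjugate transpose, $(\vet x;\vet y)$ stacks two vectors, and $\succeq$, $\succ$ refer to the order on Hermitian matrices. LMI stands for Linear Matrix Inequality. Logarithms are natural. Hyperbolic lengths in $\D$ refer to the metric $2|dz|/(1-|z|^2)$. For positive integers $N_1,\dots,N_k$, the \emph{Chebyshev grid} is
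\begin{equation}
\G=\prod_{i=1}^k\Big\{\tfrac12\big(1+\cos(\pi n/N_i)\big):\ n=0,\dots,N_i\Big\}\subset[0,1]^k .
\end{equation}

\subsection{Model Parameterization and Optimization}
The model class is that of \cite{carlucci}. The coefficient functions are $\beta_n(\vth)=\vet\varphi(\vth)\vet\beta_n$, where $\vet\beta_n\in\C^\rho$ and
\begin{equation}\label{eq:phi}
\vet\varphi(\vth)=\vet\eta\,[\mat\Theta(\vth)-\mat\Pi]^{-1}\mat B_\theta
\end{equation}
is a row of $\rho$ basis functions. The matrix $\mat\Theta(\vth)$ is affine in $\vth$, and $\mat\Theta(\vth)-\mat\Pi$ is invertible on $[0,1]^k$.

Fix a polynomial $q(\vth)$ without zeros in $[0,1]^k$ such that $q\vet\varphi$ is polynomial. The choice $q=\det(\mat\Theta-\mat\Pi)$ is always possible. Let $\delta_i\geq1$ bound the degree of $q\vet\varphi$ in $\vartheta_i$. For tensor-product bases with $\rho_i\geq2$ Chebyshev polynomials or partial fractions along $\vartheta_i$, one can take $\delta_i=\rho_i-1$.

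The coefficients $\vet\beta=(\vet\beta_0,\dots,\vet\beta_\nu)$ are fitted by minimizing a linearized least-squares cost $J(\vet\beta)$ from which the numerator has been eliminated. We use only that $J$ is a positive semidefinite quadratic form in the function $\beta$.

\section{Problem Statement}
As in \cite{carlucci}, the model \eqref{eq:bary} is called \emph{stable} if $\beta(s,\vth)\neq0$ for all $s\in\bar\C_+\cup\{\infty\}$ and $\vth\in[0,1]^k$.

\begin{mainproblem}
Characterize stability through finitely many conditions, each concerning the denominator at one fixed value of $\vth$, and determine in advance how many values are needed for a given stability margin.
\end{mainproblem}

\subsection{Outline and Contributions}
\begin{itemize}
\item[a)] Section \ref{sec:prelim} defines the margin and reviews earlier results.
\item[b)] Section \ref{sec:cond} states the sampling theorem and the resulting exact criterion, for the whole model class of \cite{carlucci}.
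\item[c)] Section \ref{sec:enf} uses the criterion as a constraint in fitting and bounds the resulting loss of accuracy.
\item[d)] Section \ref{sec:lower} proves two lower bounds. The first concerns arbitrary sets of parameter samples. The second shows that no fixed power of the inverse margin bounds the Bernstein degree of \cite{carlucci} for all orders and parameter degrees.
\end{itemize}
The longer proofs are in the appendices.

\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Polynomial form of the denominator function}
Fix a reference point $s_0>0$. The map $z=(s_0-s)/(s_0+s)$ sends $\bar\C_+\cup\{\infty\}$ onto the closed unit disc and $s_0$ to the origin. Define
\begin{equation}\label{eq:p}
p(z,\vth)=q(\vth)\,\beta\Big(s_0\frac{1-z}{1+z},\vth\Big)\prod_{n=1}^{\nu}\Big(1-\frac{s_0+\sigma_n}{s_0-\sigma_n}z\Big).
\end{equation}
This is a polynomial of degree at most $\nu$ in $z$ and at most $\delta_i$ in $\vartheta_i$. The row $\vet p(\vth)$ of its coefficients of $1,z,\dots,z^\nu$ is linear in $\vet\beta$. Since the basis poles are distinct, every row whose entries lie in the span of the entries of $q\vet\varphi$ arises from some $\vet\beta$. The product in \eqref{eq:p} has no zeros for $|z|\leq1$. Hence the model is stable if and only if $p(z,\vth)\neq0$ for $|z|\leq1$ and $\vth\in[0,1]^k$.

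\begin{definition}[Margin and spread]
The \emph{margin} at $\vth$ is
\[
\mu(\vth)=\inf\{\log|z|:\ p(z,\vth)=0\}\in[-\infty,\infty],
\]
and $\mu_{\min}$ is its infimum over $[0,1]^k$. When $p(0,\cdot)$ has no zero in $[0,1]^k$, the \emph{spread} is $\kappa_0=\max|p(0,\vth)|/\min|p(0,\vth)|$, with both extrema taken over $[0,1]^k$.
\end{definition}

By compactness, stability is equivalent to $\mu_{\min}>0$, and it implies $\kappa_0<\infty$. A pole at $-\epsilon+\jj\omega$ with small $\epsilon$ has $\log|z|\approx2s_0\epsilon/(s_0^2+\omega^2)$, so the margin measures damping. The spread depends only on $q(\vth)\beta(s_0,\vth)$.

\subsection{Review of Stability Criteria}\label{sec:review}
Let $\mat\Sigma=\mathrm{diag}\{\sigma_n\}$, $\mat A_{21}=\mat B_\theta(\vet\beta_1\ \cdots\ \vet\beta_\nu)$ and $\vet b_\theta=\mat B_\theta\vet\beta_0$, and let $\vet1$ be a vector of ones. Set
\[
\mat K=\begin{pmatrix}\mat\Sigma&0&\vet1\\ \mat A_{21}&\mat\Pi&\vet b_\theta\\ \eye&0&0\\0&\eye&0\end{pmatrix},\quad
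\mat M(\vth)=\begin{pmatrix}\eye_\nu&0&0\\0&0&\mat\Theta(\vth)\\0&\eye_\nu&0\\0&0&\eye\end{pmatrix},\quad
\mat\Gamma=\mathrm{diag}\{0,\vet\eta^*\vet\eta,0\}.
\]
Let $\mathcal Q$ be the cone of Hermitian matrices $\mat Q$ such that
$\mat Q\succeq\left(\begin{smallmatrix}0&\mat X&0\\ \mat X&0&0\\0&0&0\end{smallmatrix}\right)$ for some $\nu\times\nu$ matrix $\mat X\succeq0$.

\begin{proposition}[{\cite[Prop.~2]{carlucci}}]\label{prop:old}
The model is stable if and only if there is a Hermitian $\mat P$ with $\mat\Gamma-\mat K^*\mat P\mat K\succ0$ and $\mat M(\vth)^*\mat P\mat M(\vth)\in\mathcal Q$ for all $\vth\in[0,1]^k$.
\end{proposition}

The \emph{Bernstein relaxation of degree} $D\geq2$ replaces the second condition by the requirement that all $(D+1)^k$ Bernstein coefficients of $\mat M^*\mat P\mat M$ lie in $\mathcal Q$. It follows the asymptotically exact relaxations of Scherer \cite{scherer}; see also \cite{bliman}. Error bounds are available for region-dividing relaxations \cite{oishi}, for sum-of-squares certificates \cite{zhaogan} and for grid methods in real algebraic geometry \cite{cucker}. They involve problem-dependent constants, positivity margins or condition numbers, and the last two can behave like a high power of the pole margin.

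There are also exact tests that need no margin, such as the LMI of \cite{zti} for one parameter and algebraic decision procedures \cite{bpr} in general. They operate on the parameter dependence as a whole. Tests on finitely many frozen models, or on edges, are classical for special affine families \cite{kharitonov,edge}. For a scalar polynomial, values on a Chebyshev grid control the supremum norm \cite{ehlich}. Theorem \ref{thm:sampling} below is a counterpart of that fact for the location of roots. We know of no earlier sampling bound of this kind for general polynomial dependence that is uniform in the order.

The closest mathematical precedents are in function theory. For $k=\delta_1=1$, the question concerns a meromorphic function that omits many points of a segment. Kraus and Roth \cite{krausroth} proved Schwarz-type bounds in the analogous case of omitted roots of unity. For higher degree, it concerns a holomorphic curve that omits hyperplanes. Cherry and Eremenko \cite{cherry} made Dufresnoy's theorem \cite{dufresnoy} on such curves effective, using the potential-theoretic method of Eremenko and Sodin. Their constant grows at least exponentially with the dimension, and they note that their method gains little from additional hyperplanes. Lemma \ref{lem:schottky} has the same starting point but exploits a larger number of hyperplanes.

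\section{Stability Conditions}\label{sec:cond}
Fix $0<\zeta\leq1$ and $\kappa\geq1$, and choose a grid $\G$ with
\begin{equation}\label{eq:N}
N_i\ \geq\ \frac{750\,k\,\kappa\,\delta_i}{\zeta}\,\log\big(200\min\{\nu,\delta_i\}\big),\qquad i=1,\dots,k.
\end{equation}
The spread needs to be checked only at the nodes:
\begin{equation}\label{eq:spread}
0<\max_{\vth\in\G}|p(0,\vth)|\leq\kappa\min_{\vth\in\G}|p(0,\vth)|.
\end{equation}

\subsection{Sampling of the Margin}
\begin{theorem}\label{thm:sampling}
Let $p$ be a complex polynomial of degree at most $\nu$ in $z$ and at most $\delta_i$ in $\vartheta_i$, and assume \eqref{eq:N} and \eqref{eq:spread}. Let $R>0$. If $p(z,\vth)\neq0$ for all $|z|<R$ and $\vth\in\G$, then $p(z,\vth)\neq0$ for all $|z|\leq Re^{-\zeta}$ and $\vth\in[0,1]^k$. In particular,
\begin{equation}
\min_{\vth\in\G}\mu(\vth)-\zeta\ \leq\ \mu_{\min}\ \leq\ \min_{\vth\in\G}\mu(\vth).
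\end{equation}
The implication also holds when $p$ is a polynomial in $\vth$ whose coefficients are arbitrary holomorphic functions on $|z|<R$, with $\delta_i$ in place of $\min\{\nu,\delta_i\}$ in \eqref{eq:N}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sampling}.
\end{proof}

\begin{remark}
For $\mat A(\vth)=\mat A_0+\sum_i\vartheta_i\mat A_i$ with $\mat A_i\neq0$, the theorem applies to $p=\det(\eye-z\mat A(\vth))$ with $\kappa=1$ and $\delta_i=\operatorname{rank}\mat A_i$. The largest spectral radius on $[0,1]^k$ is then at most $e^\zeta$ times the largest one on $\G$. A single grid, determined by $\zeta$ and the ranks, works for matrices of every size and norm.
\end{remark}

\subsection{Exact Stability Condition}
Let $\mat E_0=(\eye_\nu\ \ \vet0)$ and $\mat E_1=(\vet0\ \ \eye_\nu)$. At each node $\vth\in\G$, consider the LMI
\begin{equation}\label{eq:lmi}
\vet c_{\vth}^*\,\vet p(\vth)+\vet p(\vth)^*\vet c_{\vth}+\mat E_1^*\mat X_{\vth}\mat E_1-e^{2\zeta}\mat E_0^*\mat X_{\vth}\mat E_0\succ0,\qquad\mat X_{\vth}\succeq0,
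\end{equation}
in a row $\vet c_{\vth}\in\C^{1\times(\nu+1)}$ and a Hermitian $\nu\times\nu$ matrix $\mat X_{\vth}$. This is a standard test for a single polynomial \cite{henrion}. Different nodes share no certificate variables.

\begin{theorem}\label{thm:criterion}
The model \eqref{eq:bary} is stable if and only if, for some $0<\zeta\leq1$ and $\kappa\geq1$ and some grid satisfying \eqref{eq:N}, condition \eqref{eq:spread} holds and \eqref{eq:lmi} is feasible at every node. For a stable model, every $\zeta\in(0,1]$ with $\zeta<\mu_{\min}$, every $\kappa\geq\kappa_0$ and every such grid can be used.
\end{theorem}
\begin{proof}
Fix a node and omit it from the notation. We first recall why \eqref{eq:lmi} is feasible exactly when $p$ has no zero in $|z|\leq e^\zeta$. If $z$ is such a zero, the form in \eqref{eq:lmi} takes at $\vet y=(1;z;\dots;z^\nu)$ the value $(|z|^2-e^{2\zeta})(\mat E_0\vet y)^*\mat X(\mat E_0\vet y)\leq0$, so \eqref{eq:lmi} fails.

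If there is no such zero, then $p(0)\neq0$, and $\mat E_1$ maps $\ker\vet p$ bijectively onto $\C^\nu$. On this kernel $\mat E_0=\mat C\mat E_1$, where $\mat C$ is a companion matrix of $z^\nu p(1/z)/p(0)$. Its spectral radius is less than $e^{-\zeta}$, so $\mat X-e^{2\zeta}\mat C^*\mat X\mat C\succ0$ for some $\mat X\succ0$. The form in \eqref{eq:lmi} is then positive definite on $\ker\vet p$. By Finsler's lemma it is positive definite everywhere when $\vet c$ is a large positive multiple of $\vet p$.

Sufficiency now follows from Theorem \ref{thm:sampling} with $R=e^\zeta$. Necessity and the last assertion follow from the definitions of $\mu_{\min}$ and $\kappa_0$.
\end{proof}

For a given model, each instance of \eqref{eq:lmi} can therefore be replaced by a Schur--Cohn test, and no semidefinite program has to be solved.

\section{Stability Enforcement}\label{sec:enf}
With $\G$ as in \eqref{eq:N}, Theorem \ref{thm:criterion} leads to the finite problem
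\begin{equation}\label{eq:opt}
\operatorname*{minimize}_{\vet\beta,\{\vet c_{\vth}\},\{\mat X_{\vth}\}}\ J(\vet\beta)\quad\text{s.t.}\quad1\leq|p(0,\vth)|\leq\kappa\ \text{ and \eqref{eq:lmi}},\qquad\forall\,\vth\in\G.
\end{equation}
The first constraint also fixes the scale of $\vet\beta$. Let $\|p\|$ be the Euclidean norm of the monomial coefficients of $p$, and choose $C_J$ such that $J(\vet\beta)\leq C_J^2\|p\|^2$ for all $\vet\beta$.

\begin{proposition}\label{prop:enf}
Every feasible point of \eqref{eq:opt} gives a stable model. If $\vet\beta^\circ$ is any stable model with $1\leq|p^\circ(0,\vth)|\leq\kappa$ on $[0,1]^k$, then the infimum $\gamma$ of \eqref{eq:opt} satisfies
\[
\sqrt\gamma\leq\sqrt{J(\vet\beta^\circ)}+C_J\,\nu\,\zeta\,\|p^\circ\|.
\]
\end{proposition}
\begin{proof}
The first claim is part of Theorem \ref{thm:criterion}. The polynomial $p(z,\vth)=p^\circ(e^{-\zeta}z,\vth)$ belongs to the model class, agrees with $p^\circ$ at $z=0$, and has no zeros for $|z|\leq e^\zeta$ and $\vth\in[0,1]^k$. It is therefore feasible. Since $\|p-p^\circ\|\leq(1-e^{-\nu\zeta})\|p^\circ\|$ and $\sqrt J$ is a seminorm, the bound follows.
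\end{proof}

The bound does not involve the margin of $\vet\beta^\circ$, and $\zeta$ can be taken inversely proportional to the number of nodes per parameter. Like the exact formulation in \cite{carlucci}, problem \eqref{eq:opt} is nonconvex. When $p(0,\vth)$ is real, the first constraint can be replaced by $1\leq p(0,\vth)\leq\kappa$, and fixing the rows $\vet c_{\vth}$ then leaves a semidefinite program.

\section{Lower Bounds}\label{sec:lower}
\subsection{Arbitrary Parameter Samples}
No other placement of the nodes leads to a substantially smaller sample.

\begin{proposition}\label{prop:lower}
Let $\nu\geq2$, $\delta_i\geq3$ for all $i$, $\kappa\geq1$ and $0<\zeta\leq1$. Let $\mathcal S\subset[0,1]^k$ have fewer than $\kappa\prod_{i=1}^k\big(\delta_i/(10\zeta)\big)$ points. Then there is an unstable model of order $\nu$, polynomially parameterized with degrees at most $\delta_i$, such that $\kappa_0\leq\kappa$ and $\mu(\vth)=\zeta$ for every $\vth\in\mathcal S$.
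\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In this range and for $k=1$, the bound \eqref{eq:N} is thus optimal in $\kappa$, $\delta_1$ and $\zeta$ simultaneously, up to an absolute constant and the logarithm. For fixed $k\geq2$ and fixed $\kappa$, it is optimal in the $\delta_i$ and $\zeta$ up to one logarithm per parameter. For fixed $\nu$ the logarithms are bounded.

\subsection{The Bernstein Relaxation}
Let $k=1$, $m\geq3$ and $\nu=2m$, and fix the basis poles. Take the monomial basis $\vet\varphi=(1,\vartheta,\dots,\vartheta^m)$ with the realization given in \cite{carlucci}. That is, $\mat\Theta(\vartheta)$ is $\vartheta$ times the upper shift matrix of size $m+1$, $\mat\Pi=\mat B_\theta=\eye$, and $\vet\eta=(-1,0,\dots,0)$. For $0<\epsilon\leq1$, consider
\begin{equation}\label{eq:example}
\beta(s,\vartheta)=\frac{\big((s+\epsilon)^2+1+\vartheta\big)^m}{\prod_{n=1}^{\nu}(s-\sigma_n)}.
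\end{equation}
Its zeros are $-\epsilon\pm\jj\sqrt{1+\vartheta}$. With $s_0=1$ and $q=1$ we have
\[
\mu_{\min}=\frac12\log\frac{(1+\epsilon)^2+2}{(1-\epsilon)^2+2}>\frac\epsilon3,\qquad\kappa_0\leq(3/2)^m .
\]
For fixed $m$, the margin is of order $\epsilon$, and Theorem \ref{thm:criterion} certifies stability with $O(1/\epsilon)$ nodes.

\begin{proposition}\label{prop:bern}
There is a constant $c>0$, depending only on $m$ and the basis poles, such that for every $0<\epsilon\leq1$ the Bernstein relaxation of Prop.~\ref{prop:old} for \eqref{eq:example} is infeasible at every degree $D<c\,\epsilon^{-m}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:bern}.
\end{proof}

\section{Conclusions and Outlook}
Stability of a parameterized barycentric model can be characterized by ordinary stability tests, with a margin, on a Chebyshev grid. The grid size is bounded in terms of the number of parameters, their degrees, the margin and the spread. The number of nodes per parameter is linear in the inverse margin, while the Bernstein degree for the full-block criterion can grow like an arbitrarily high power of it.

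The constant in \eqref{eq:N} has not been optimized and is large, and no numerical experiments are reported here. We do not know whether the logarithm can be removed, or what the best dependence on $k$ and $\kappa$ is for several parameters. The global solution of the nonconvex fitting problem is not addressed.

\begin{appendices}
\section{Proof of Theorem \ref{thm:sampling}}\label{app:sampling}
We first treat one parameter, denoted by $x$, and regard $p$ as a polynomial in $x$ whose roots move with $z$. The logarithms of the moduli of its values at the nodes are harmonic in $z$. Lemma \ref{lem:schottky} limits the growth of their differences. Lemma \ref{lem:detector} provides a combination of them that is positive while the roots stay away from $[0,1]$, and that exceeds an absolute constant when a root first comes close. The three-circles theorem then shows that this cannot happen too early.

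\begin{lemma}\label{lem:schottky}
Let $\delta\geq1$ be an integer, $E>0$ and $L\geq56\delta$. Let $u_0,\dots,u_L$ be real harmonic functions on $\D$. Assume that at each point at most $\delta$ indices $n$ satisfy $u_n<\max_lu_l-E$. Put
\[
v_n=\frac1{L+1}\sum_{l=0}^Lu_l-u_n,\qquad W=\max_nv_n+55E.
\]
Then, along any path of hyperbolic length $d$ that starts at $z$,
\begin{equation}\label{eq:schottky}
\int|\nabla(u_n-u_{n'})|\,|dz|\leq2W(z)(e^{3d}-1)\qquad\text{for all }n,n'.
\end{equation}
\end{lemma}
\begin{proof}
Let $V=\max_nv_n\geq0$ and $w=-\min_nv_n$. At each point at least $L+1-\delta$ indices satisfy $v_n\leq E-w$. Hence
\[
0=\sum_nv_n\leq\delta V+(L+1-\delta)(E-w),
\]
so that $w\leq E+V/55$. Therefore
\begin{equation}\label{eq:cone}
-W/55\leq v_n\leq W.
\end{equation}

We claim that
\[
A:=\sup_{z\in\D}\max_n\frac{(1-|z|^2)|\nabla v_n(z)|}{2W(z)}\leq3.
\]
We use the extremal-point argument familiar from Bloch's theorem and Brody's lemma. By replacing $u_n(z)$ with $u_n(\varrho z)$ and letting $\varrho\uparrow1$, it suffices to treat functions that are harmonic near the closed disc. Suppose $A>3$. Then $A$ is finite and is attained in $\D$. After an automorphism of $\D$, it is attained at $z=0$ for some index $n$.

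By the definition of $A$, the function $\log W$ is $A$-Lipschitz in the hyperbolic metric. Put $t=3/(2A)<1/2$. Convexity gives $\log\frac{1+t}{1-t}\leq t\log9$, so $W\leq9^{At}W(0)=27W(0)$ on $|z|\leq t$. By \eqref{eq:cone}, the harmonic function $v_n+\frac{27}{55}W(0)$ is nonnegative on this disc. Harnack's gradient estimate yields
\[
2AW(0)=|\nabla v_n(0)|\leq\frac2t\Big(1+\frac{27}{55}\Big)W(0)=\frac{164}{165}\cdot2AW(0),
\]
which is impossible. The claim follows.

After hyperbolic length $y$ along the path, we thus have $W\leq W(z)e^{3y}$. Hence $\int|\nabla v_n|\,|dz|\leq\int_0^d3W(z)e^{3y}dy$. Since $u_n-u_{n'}=v_{n'}-v_n$, this gives \eqref{eq:schottky}.
\end{proof}

Next, let $P$ be a complex polynomial of degree at most $\delta$ with no zeros in $[0,1]$. Write each root as $\frac12+\frac14(a+a^{-1})$ with $0<|a|<1$, and add values $a=0$ if the degree is less than $\delta$. Then
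\[
f(t):=P\Big(\frac{1+\cos t}2\Big)=C\prod_{l=1}^\delta(1-a_le^{\jj t})(1-a_le^{-\jj t}).
\]
Let $\mathcal A$ be the list of the $2\delta$ numbers $a_l$, $a_l^*$, and define
\begin{equation}\label{eq:lambda}
u(\tau)=\log|C|+\sum_{a\in\mathcal A}\log|1-ae^{\jj\tau}|,\qquad
\lambda(\tau)=\frac12\sum_{a\in\mathcal A}\frac{1-|ae^{\jj\tau}|^2}{|1-ae^{\jj\tau}|^2}.
\end{equation}
Both functions are bounded and harmonic on $\im\tau\geq0$, so they are the Poisson integrals of their boundary values. We have $u=\log|f|$ on $\R$, and differentiation gives
\begin{equation}\label{eq:normal}
\partial_yu(t+\jj y)=\lambda(t+\jj y)-\delta.
\end{equation}
Put $\Omega(P)=\max_\R\lambda$. The mean of $\lambda$ over a period is $\delta$, and each term of $\lambda$ is positive on $\R$. Therefore
\begin{equation}\label{eq:Omega}
\Omega(P)\geq\delta,\qquad\Omega(P)\geq\frac{1+|a|}{2(1-|a|)}\quad\text{for all }a\in\mathcal A.
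\end{equation}

\begin{lemma}\label{lem:spread}
If $1\leq|P|\leq\kappa$ on $[0,1]$, then $\Omega(P)\leq\sqrt2\,\kappa\delta$.
\end{lemma}
\begin{proof}
The real trigonometric polynomial $g=|f|^2$ has degree at most $2\delta$ and values in $[1,\kappa^2]$. Bernstein's inequality for $g-(1+\kappa^2)/2$ gives $|g''|\leq2B^2$, where $B=\delta\sqrt{\kappa^2-1}$. Thus
\[
|f(t+y)f(t-y)|\leq\tfrac12\big(g(t+y)+g(t-y)\big)\leq g(t)(1+B^2y^2).
\]
By \eqref{eq:normal} and the Poisson formula,
\[
\lambda(t)-\delta=\frac1\pi\int_0^\infty\frac{u(t+y)+u(t-y)-2u(t)}{y^2}\,dy\leq\frac1\pi\int_0^\infty\frac{\log(1+B^2y^2)}{y^2}\,dy=B.
\]
Finally, $1+\sqrt{\kappa^2-1}\leq\sqrt2\,\kappa$.
\end{proof}

Let $h=\pi/N$, $t_n=nh$ and $x_n=(1+\cos t_n)/2$ for $n\in\mathbb Z$. The weights
\[
c_l=\frac1\pi\int_\R\frac{\max\{0,1-|y-l|\}}{1+y^2}\,dy,\qquad l\in\mathbb Z,
\]
are positive and sum to one. For any polynomial $P$ that does not vanish at the nodes, set
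\begin{equation}\label{eq:U}
U_n(P)=\delta h+\sum_{l\in\mathbb Z}c_l\big(\log|P(x_{n+l})|-\log|P(x_n)|\big).
\end{equation}
Only the $N+1$ values $P(x_0),\dots,P(x_N)$ occur in this expression.

\begin{lemma}\label{lem:detector}
Assume that $P$ has no zeros in $[0,1]$ and that $|a|\leq e^{-h}$ for all $a\in\mathcal A$. Then:
\begin{itemize}
\item[a)] $0<U_n(P)\leq1.34\,h\,\Omega(P)$ for all $n$;
\item[b)] if $|a|=e^{-h}$ for some $a\in\mathcal A$, then $U_n(P)\geq0.19$ for some $n$;
\item[c)] $|u(t_n)-u(t_{n'})|\leq2\delta\log(1+|n-n'|)$ for all $n,n'$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\lambda$ is positive and harmonic on $\im\tau>-h$. For real $t,t'$ with $|t-t'|\leq h$ and for $0\leq y\leq h$, Harnack's inequality in this half-plane gives
\begin{equation}\label{eq:harnack}
\lambda(t')\leq e\,\lambda(t),\qquad\lambda(t+\jj y)\geq\frac{h+y}{2h}\,\lambda(t+\jj h).
\end{equation}
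Since $|a|/(1-|a|^2)\leq1/(2\sinh h)\leq1/(2h)$, we also have, on $\R$,
\[
|u''(t)|\leq\sum_{a\in\mathcal A}\frac{|a|}{|1-ae^{\jj t}|^2}\leq\frac{\lambda(t)}h.
\]
Let $\tilde u$ be the piecewise linear interpolant of $u$ at the points $t_n$. On each cell the interpolation error is at most $(h^2/8)\max|u''|$. By \eqref{eq:harnack}, it follows that $|\tilde u-u|\leq(e/8)h\lambda$ on $\R$.

The Poisson integral of $\tilde u$ at $t_n+\jj h$ is $\sum_lc_lu(t_{n+l})$. Those of $u$ and $\lambda$ are $u(t_n+\jj h)$ and $\lambda(t_n+\jj h)$. Using \eqref{eq:normal}, we obtain
\begin{equation}\label{eq:Uapprox}
\Big|U_n(P)-\int_0^h\lambda(t_n+\jj y)\,dy\Big|\leq\frac e8\,h\,\lambda(t_n+\jj h).
\end{equation}
The upper bound in a) follows because $\lambda\leq\Omega(P)$ on $\im\tau\geq0$ and $1+e/8<1.34$. By \eqref{eq:harnack}, the integral in \eqref{eq:Uapprox} is at least $\frac34h\lambda(t_n+\jj h)$. Hence
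\[
U_n(P)\geq0.41\,h\,\lambda(t_n+\jj h)>0.
\]

For b), choose $n$ such that $ae^{\jj t_n}=e^{-h+\jj\phi}$ with $|\phi|\leq h/2$. The corresponding term of $\lambda$ is a periodized Poisson kernel, so
\[
\lambda(t_n+\jj h)\geq\sum_{l\in\mathbb Z}\frac{2h}{4h^2+(\phi+2\pi l)^2}\geq\frac8{17h}.
\]
This proves b), since $0.41\cdot8/17>0.19$.

For c), note that $|a|/|1-ae^{\jj t}|\leq1/(e^h-1)\leq1/h$. Therefore $|1-ae^{\jj t'}|\leq|1-ae^{\jj t}|\,(1+|t-t'|/h)$ for all real $t,t'$. Take logarithms and sum over $\mathcal A$.
\end{proof}

The next lemma is the one-parameter form of the theorem.

\begin{lemma}\label{lem:one}
Let $F_z(x)$ be a polynomial of degree at most $\delta$ in $x$ whose coefficients are holomorphic in $z\in\D$. Put $\ell=\log(200\delta)$, or $\ell=\log(200\min\{\nu,\delta\})$ if these coefficients are polynomials of degree at most $\nu$. Assume that $F_0$ has no zeros in $[0,1]$, that $0<\zeta\leq1$, and that
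\begin{equation}\label{eq:N1}
N\geq500\,\Omega(F_0)\,\ell/\zeta.
\end{equation}
If $F_z(x_n)\neq0$ for all $z\in\D$ and $n=0,\dots,N$, then $F_z(x)\neq0$ for all $|z|\leq e^{-\zeta}$ and $x\in[0,1]$.
\end{lemma}
\begin{proof}
Suppose that the conclusion fails.

\emph{Step 1: the first approach of a root.} Let $\mathcal E=\{(1+\cos\tau)/2:\ |\im\tau|\leq h\}$. This filled ellipse contains $[0,1]$ in its interior. A root outside $[0,1]$ lies in $\mathcal E$ exactly when its parameter satisfies $|a|\geq e^{-h}$, with equality on the boundary. By \eqref{eq:N1},
\[
\Omega(F_0)<1/h<\tfrac12\coth(h/2),
\]
so \eqref{eq:Omega} shows that $F_0$ has no root in $\mathcal E$.

By compactness, there is a point $z_1$ of smallest modulus $r$ such that $F_{z_1}$ has a root in $\mathcal E$, and $0<r\leq e^{-\zeta}$. No $F_z$ vanishes identically. By Hurwitz's theorem, $F_z$ has no root in the interior of $\mathcal E$ when $|z|\leq r$. Lemma \ref{lem:detector} therefore applies to all these $F_z$, and part b) applies to $F_{z_1}$. Fix the index $n$ that it provides.

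The functions $u_l(z)=\log|F_z(x_l)|$ are harmonic on all of $\D$, and so is $U_n(F_z)$. Let $\Phi$ be holomorphic on $\D$, with $\re\Phi(z)=U_n(F_z)$ and $\Phi(0)$ real. Write $M(\varrho)=\max_{|z|=\varrho}|\Phi(z)|$. Since $\re\Phi>0$ on $|z|\leq r$, the Herglotz representation and Lemma \ref{lem:detector} give
\begin{equation}\label{eq:inner}
M(r)\geq0.19,\qquad M(re^{-y})\leq1.34\,h\,\Omega(F_0)\coth(y/2)\quad(y>0).
\end{equation}

\emph{Step 2: growth beyond the radius $r$.} We show that
\begin{equation}\label{eq:outer}
M(re^{\zeta/2})\leq e^{2\ell}M(r).
\end{equation}
Let $|z|=r$, and let $I$ be the segment from $z$ to $e^{\zeta/2}z$. Its hyperbolic length is at most $\int_{\zeta/2}^{\zeta}dy/\sinh y\leq\log2$. Since $|\Phi'|=|\nabla\re\Phi|$,
\begin{equation}\label{eq:incr}
|\Phi(e^{\zeta/2}z)-\Phi(z)|\leq\sum_{l\in\mathbb Z}c_lT_l,\qquad T_l=\int_I|\nabla(u_{n+l}-u_n)|\,|dz|.
\end{equation}

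Fix $l$ and put $L=\min\{N,\max\{56\delta,|l|\}\}$. By \eqref{eq:Omega} and \eqref{eq:N1} we have $N\geq56\delta$, so $L\geq56\delta$. Among the distinct nodes $x_0,\dots,x_N$, choose a block of $L+1$ consecutive ones that contains the points $x_n$ and $x_{n+l}$.

The gaps are $x_i-x_{i+1}=\sin(h/2)\,g_i$, where $g_i=\sin((i+\frac12)h)$. For $0\leq i<N$ we have $g_i\geq\sin(h/2)$ and $|g_{i+1}-g_i|\leq2\sin(h/2)$. Hence $g_i\leq(1+2|i-i'|)g_{i'}$ for any two gaps. Summing over the block shows that its diameter is at most $L^2$ times its smallest gap.

By Lagrange interpolation, the maximum of $|F_w|$ on the block is therefore at most $(\delta+1)L^{2\delta}\leq(2L^2)^\delta$ times its maximum on any $\delta+1$ nodes of the block, for every $w\in\D$. The functions $u_i$ of the block thus satisfy the hypothesis of Lemma \ref{lem:schottky} with $E=\delta\log(2L^2)$. At the starting point $z$, Lemma \ref{lem:detector}(c) gives $\max_iv_i(z)\leq2\delta\log(1+L)\leq E$. So $W(z)\leq56E$, and \eqref{eq:schottky} yields
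\[
T_l\leq14\cdot56E\leq784\,\delta\,\big(\log(6272\,\delta^2)+2\log^+(|l|/56)\big),
\]
where $\log^+=\max\{0,\log\}$. If $|y-l|\leq1$, then $\log^+(|l|/56)\leq\log^+(|y|/55)$. Consequently
\[
2\sum_lc_l\log^+(|l|/56)\leq\frac4\pi\int_{55}^\infty\frac{\log(y/55)}{y^2}\,dy=\frac4{55\pi}.
\]
It follows that $\sum_lc_lT_l\leq784\,\delta\,(8.8+2\log\delta)\leq7056\,\delta^2$. By \eqref{eq:inner} and \eqref{eq:incr},
\[
M(re^{\zeta/2})/M(r)\leq1+7056\,\delta^2/0.19\leq(200\delta)^2.
\]

If the coefficients are polynomials of degree at most $\nu$, then $F_w(x_i)$ is a constant times $\nu$ factors $1-bw$ with $|b|\leq1$. For fixed $w\in\D$, the numbers $b/(1-bw)$ lie in a disc of radius $1/(1-|w|^2)$. Thus $|\nabla(u_{n+l}-u_n)(w)|\leq2\nu/(1-|w|^2)$, and $T_l\leq\nu\log2$. The same ratio is then also at most $1+\nu\log2/0.19\leq(200\nu)^2$. This proves \eqref{eq:outer}.

\emph{Step 3: three circles.} By Hadamard's theorem, $\log M$ is convex in $\log\varrho$. With $y=\zeta/(4\ell)$, inequality \eqref{eq:outer} therefore implies $M(r)\leq e\,M(re^{-y})$. Since $y<0.05$, we have $\coth(y/2)\leq2/y+y/6\leq2.001/y$. Now \eqref{eq:inner} and \eqref{eq:N1} give
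\[
0.19\leq e\cdot1.34\cdot\frac\pi N\,\Omega(F_0)\cdot\frac{8.004\,\ell}\zeta\leq\frac{92\,\Omega(F_0)\,\ell}{N\zeta}\leq0.184,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Scale $p$ so that $1\leq|p(0,\vth)|\leq\kappa$ on $\G$, and let $S$ be the maximum of $|p(0,\vth)|$ on $[0,1]^k$. Substitute $\vartheta_i=(1+\cos t_i)/2$ and apply Bernstein's inequality in each $t_i$. Every value of $p(0,\cdot)$ on the cube then differs from a value on $\G$ by at most
\[
S\sum_{i=1}^k\frac{\pi\delta_i}{2N_i}\leq\frac S{2000\,\kappa}.
\]
Hence $S\leq1.001\kappa$, and $|p(0,\cdot)|\geq0.999$ on the cube. By Lemma \ref{lem:spread} and the scale invariance of $\Omega$, every section $P$ of $p(0,\cdot)$ in the variable $\vartheta_i$, with the other variables fixed in $[0,1]$, satisfies $\Omega(P)\leq1.5\,\kappa\delta_i$.

Put $R_i=Re^{-i\zeta/k}$. Let $\G_i$ be obtained from $\G$ by replacing its first $i$ factors with $[0,1]$. Suppose that $p\neq0$ for $|z|<R_{i-1}$ and $\vth\in\G_{i-1}$, which is the hypothesis when $i=1$. For $\vth\in\G_i$, consider
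\[
F_z(x)=p(R_{i-1}z,\vartheta_1,\dots,\vartheta_{i-1},x,\vartheta_{i+1},\dots,\vartheta_k).
\]
By \eqref{eq:N}, Lemma \ref{lem:one} applies with $N_i$, $\delta_i$ and $\zeta/k$. It shows that $p\neq0$ for $|z|\leq R_i$ and $\vth\in\G_i$. After $k$ steps we obtain the stated implication. The bounds on $\mu_{\min}$ follow by letting $\log R$ increase to $\min_\G\mu$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
For odd $n\geq3$, the formula $g_n(\sin\phi)=\sin(n\phi)/(n\sin\phi)$ defines an even real polynomial of degree $n-1$ with $g_n(0)=1$. We use the classical identity
\[
\frac{n^2}{\sin^2n\phi}=\sum_{l=0}^{n-1}\frac1{\sin^2(\phi-l\pi/n)}.
\]
For $0<\phi\leq\pi/2$, keep only the terms $l=0$ and $l=\lceil n\phi/\pi\rceil\in\{1,\dots,n-1\}$. The second is at least $n^2/\pi^2$. Hence
\begin{equation}\label{eq:peak}
g_n(x)^2\,(1+n^2x^2/\pi^2)\leq1,\qquad|x|\leq1.
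\end{equation}

Let $n_i$ be the largest odd integer not exceeding $\delta_i$, so that $n_i\geq\max\{3,3\delta_i/4\}$. Put $w_1=\pi\sinh\zeta/(\kappa n_1)$, and $w_i=\pi\sinh\zeta/n_i$ for $i\geq2$. Since $\sinh\zeta\leq1.18\,\zeta$, a box with half-widths $w_i$ has volume at most $\kappa^{-1}\prod_i(10\zeta/\delta_i)$. The boxes of this shape centered at the points of $\mathcal S$ cannot cover $[0,1]^k$. Choose an uncovered point $\vth^\circ$, write $x_i=\vartheta_i-\vartheta_i^\circ$, and define
\begin{gather*}
G=\cosh\zeta\,\prod_{i=1}^kg_{n_i}(x_i),\qquad f=1+\jj\sqrt{\kappa^2-1}\;n_1x_1g_{n_1}(x_1),\\
p(z,\vth)=f-2e^{-\zeta}Gz+e^{-2\zeta}f^*z^2.
\end{gather*}
This polynomial has the required degrees, so it comes from a polynomially parameterized model. Since $|nxg_n(x)|\leq1$ for $|x|\leq1$, we have $1\leq|f|\leq\kappa$ on the cube, and so $\kappa_0\leq\kappa$. The model is unstable because $p(1,\vth^\circ)=0$.

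At a point of $\mathcal S$ we have $|x_i|\geq w_i$ for some $i$. If $i\geq2$, then \eqref{eq:peak} gives $|G|\leq1\leq|f|$. If $i=1$, it gives
\[
|f|^2\geq g_{n_1}(x_1)^2\,(1+\kappa^2n_1^2x_1^2/\pi^2)\geq g_{n_1}(x_1)^2\cosh^2\zeta\geq G^2.
\]
The substitution $z=e^\zeta yf/|f|$ turns $p$ into $f\cdot(1-2yG/|f|+y^2)$. As $G/|f|\in[-1,1]$, both roots have $|y|=1$. Hence $\mu=\zeta$ on $\mathcal S$.
\end{proof}

\section{Proof of Proposition \ref{prop:bern}}\label{app:bern}
We restrict a feasible multiplier to a fixed subspace, normalize it, and let $\epsilon\to0$. If the degree grew too slowly, the limit would have to vanish.

\begin{proof}
\emph{Step 1: restriction of the multiplier.} Let $d(s)=\prod_n(s-\sigma_n)$, and write the numerator of \eqref{eq:example} as
\[
b_\epsilon(s,\vartheta)=\sum_{i=0}^my_i(s)\vartheta^i,\qquad y_i(s)=\binom mi\big((s+\epsilon)^2+1\big)^{m-i}.
\]
Put $\vet a(s)=(1,s,\dots,s^\nu)$. A polynomial $y$ of degree at most $\nu$ defines a linear form $y[\vet a]$ in $\vet a=(a_0,\dots,a_\nu)\in\C^{\nu+1}$ by the rule $y[\vet a(s)]=y(s)$. Set $u=d[\vet a]$ and $g_n=(d/(s-\sigma_n))[\vet a]$. The map $\vet a\mapsto(\vet g;u)$ is bijective, and $\mat A_{21}\vet g+\vet b_\theta u=(y_i[\vet a])_{i=0}^m$.

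For $\vet\xi=(\vet a,v_1,\dots,v_{m-1})$, let $\hat{\vet\xi}=(v_1;\dots;v_{m-1};a_0)\in\C^m$ and $\vet v=-(0;\hat{\vet\xi})$. Let $\mat P$ be feasible at degree $D$. Define a Hermitian form in $\vet\xi$ and $\vet w\in\C^m$ by
\[
Q(\vet\xi,\vet w)=\vet Y^*\mat P\vet Y,\qquad\vet Y=\big(\mat\Sigma\vet g+\vet1u;\ -(\vet w;0);\ \vet g;\ \vet v\big),
\]
and let $Q_2(\vet w)=Q(0,\vet w)$. With $v_0=0$, introduce the residuals
\[
r_i=w_{i+1}+y_i[\vet a]-v_i,\qquad i=0,\dots,m-1.
\]
On the subspace $\mathcal N_\epsilon$ where they all vanish, $\vet Y=\mat K(\vet g;\vet v;u)$. Since $\vet\eta\vet v=0$, the inequality $\mat\Gamma-\mat K^*\mat P\mat K\succ0$ shows that $Q$ is negative definite on $\mathcal N_\epsilon$. In particular $Q\neq0$.

Let $\Xi_s$ be the space of those $\vet\xi$ for which $\vet a$ is a multiple of $\vet a(s)$. For $\vet\xi\in\Xi_s$ and $\vet w=\vartheta\hat{\vet\xi}$, we have $\vet Y=\mat M(\vartheta)(s\vet g;\vet g;\vet v)$. Every matrix in $\mathcal Q$ is nonnegative on $(s\vet g;\vet g;\vet v)$ when $s\in\bar\C_+$. The Bernstein coefficients of a quadratic $\mat W(\vartheta)$ with leading coefficient $\mat W_2$ are $\mat W(\vartheta)-\vartheta(1-\vartheta)\mat W_2/(D-1)$ at $\vartheta=0,1/D,\dots,1$. Therefore, at these values of $\vartheta$,
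\begin{equation}\label{eq:bernineq}
Q(\vet\xi,\vartheta\hat{\vet\xi})\geq\frac{\vartheta(1-\vartheta)}{D-1}\,Q_2(\hat{\vet\xi}),\qquad\vet\xi\in\Xi_s,\quad s\in\bar\C_+.
\end{equation}

We shall use the particular vectors
\[
\vet\xi(s,\vartheta)=(\vet a(s),\tau_1,\dots,\tau_{m-1}),\qquad\tau_i=\sum_{l=i}^my_l(s)\vartheta^{l-i}.
\]
At $\vet\xi=\vet\xi(s,\vartheta)$ and $\vet w=\vartheta\hat{\vet\xi}$, the residuals are $r_0=b_\epsilon(s,\vartheta)$ and $r_1=\dots=r_{m-1}=0$. Each $\tau_i$ is monic of degree $m-i$ in $\vartheta$, so the entries of $\vet\xi(s,\vartheta)$ are linearly independent polynomials. These vectors thus span the whole $\vet\xi$-space as $(s,\vartheta)$ ranges over $\bar\C_+\times[0,1]$.

\emph{Step 2: passage to the limit.} If the proposition fails, there is a sequence of feasible pairs $(\epsilon,D)$ with $D\epsilon^m\to0$, and hence $\epsilon\to0$. Degree elevation forms convex combinations of Bernstein coefficients and so preserves feasibility. Replacing $D$ with $\max\{D,\lceil1/\epsilon\rceil\}$, we may assume in addition that $D\to\infty$. Normalize the forms $Q$ to have norm one, and pass to a convergent subsequence.

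Let $s_\vartheta=\jj\sqrt{1+\vartheta}$. Then $b_\epsilon(s_\vartheta,\vartheta)=O(\epsilon^m)$ uniformly on $[0,1]$. For $\vet\xi=\vet\xi(s_\vartheta,\vartheta)$, the bounded vector $(\vet\xi,\vartheta\hat{\vet\xi})$ is thus within $O(\epsilon^m)$ of $\mathcal N_\epsilon$. The left side of \eqref{eq:bernineq} is then at most $O(\epsilon^m)$, which gives $\vartheta(1-\vartheta)Q_2(\hat{\vet\xi})\leq O(D\epsilon^m)$.

From now on $\epsilon=0$, and $Q\neq0$ denotes the limit form. Since the points $n/D$ become dense in $[0,1]$, it satisfies:
\begin{itemize}
\item[i)] $Q\leq0$ on $\mathcal N_0$;
\item[ii)] $Q(\vet\xi,\vartheta\hat{\vet\xi})\geq0$ for $\vet\xi\in\Xi_s$, $s\in\bar\C_+$ and $\vartheta\in[0,1]$;
\item[iii)] $Q_2(\hat{\vet\xi})\leq0$ for $\vet\xi=\vet\xi(s_\vartheta,\vartheta)$ and $0<\vartheta<1$.
\end{itemize}

\emph{Step 3: $Q_2=0$.} Fix $0<\vartheta<1$ and $\vet\xi=\vet\xi(s_\vartheta,\vartheta)$. The quadratic $t\mapsto Q(\vet\xi,t\hat{\vet\xi})$ is nonnegative on $[0,1]$ by ii), concave by iii), and zero at $t=\vartheta$ by i). It therefore vanishes identically.

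For every $t\in[0,1]$, the vector $\vet\xi$ thus lies in the kernel of the positive semidefinite form $\vet\xi'\mapsto Q(\vet\xi',t\hat{\vet\xi}{}')$ on $\Xi_{s_\vartheta}$. The map $\vet\xi'\mapsto\hat{\vet\xi}{}'$ sends $\Xi_{s_\vartheta}$ onto $\C^m$. Taking the coefficient of $t^2$ shows that $\hat{\vet\xi}$ lies in the kernel of $Q_2$. The entries of $\hat{\vet\xi}$ are
\[
\vartheta^{m-i}\sum_{l=i}^m(-1)^{m-l}\binom ml=\binom{m-1}{m-i}(-\vartheta)^{m-i},\qquad i=1,\dots,m.
\]
These vectors span $\C^m$ as $\vartheta$ varies, so $Q_2=0$.

\emph{Step 4: $Q=0$.} In the coordinates $(\vet\xi,r_0,\dots,r_{m-1})$ we can now write
\[
Q=Q_1(\vet\xi)+2\re\sum_{i=0}^{m-1}\ell_i(\vet\xi)^*r_i,
\]
where the $\ell_i$ are linear forms and $Q_1\leq0$ by i). By ii),
\begin{equation}\label{eq:slack}
\re\sum_{i=0}^{m-1}\ell_i(\vet\xi)^*r_i\geq0\quad\text{for }\vet w=\vartheta\hat{\vet\xi},\ \vet\xi\in\Xi_s,\ s\in\bar\C_+,\ \vartheta\in[0,1].
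\end{equation}
Let $\psi(s,\vartheta)=\ell_0(\vet\xi(s,\vartheta))$ and $\chi=s^2+1$. At $\vet\xi=\vet\xi(s,\vartheta)$, inequality \eqref{eq:slack} says that $\psi/(\chi+\vartheta)^m$ has nonnegative real part for $\re s>0$. A rational function with this property has at most simple poles on the imaginary axis.

Expand $\psi=\sum_{l=0}^{m-1}\psi_l(s)(\chi+\vartheta)^l$. If $l$ is the least index with $\psi_l\neq0$, the quotient has a pole of order $m-l$ at $s_\vartheta$ for all but finitely many $\vartheta\in[0,1]$. Hence $\psi=\psi_{m-1}(s)(\chi+\vartheta)^{m-1}$.

On the other hand, $\psi$ is a polynomial in $s$ plus $\sum_{i=1}^{m-1}\gamma_i\tau_i$, with constants $\gamma_i$. Here $\tau_1=\vartheta^{m-1}+m\chi\vartheta^{m-2}+\cdots$ and $\tau_2=\vartheta^{m-2}+\cdots$. Since $m\geq3$, comparison of the coefficients of $\vartheta^{m-1}$ and $\vartheta^{m-2}$ gives
\[
\psi_{m-1}=\gamma_1,\qquad m\gamma_1\chi+\gamma_2=(m-1)\gamma_1\chi.
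\]
So $\gamma_1=0$ and $\psi=0$. The spanning property from Step 1 gives $\ell_0=0$.

Now fix $(s,\vartheta)\in\bar\C_+\times[0,1]$, and take $\vet a=\vet a(s)$ and $\vet w=\vartheta\hat{\vet\xi}$. The map $(v_1,\dots,v_{m-1})\mapsto(r_1,\dots,r_{m-1})$ is a triangular affine bijection that vanishes at $\vet\xi(s,\vartheta)$. The left side of \eqref{eq:slack} is nonnegative and equals zero at this point, so its derivative vanishes there. Thus $\ell_i(\vet\xi(s,\vartheta))=0$ for $i\geq1$, and the spanning property gives $\ell_i=0$.

We are left with $Q=Q_1\leq0$. By ii), all vectors $\vet\xi(s,\vartheta)$ lie in the kernel of $Q_1$. Hence $Q=0$, contrary to the normalization.
\end{proof}
\end{appendices}

\end{document}
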